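# The attractors of learned feedback weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can avoid weight transport by fitting its feedback weights to node perturbation estimates of the gradient. If the fit succeeds, does the network end up where backpropagation would? We show that it need not. The fit does succeed at every feedback learning rate: in relu networks of any depth, the total squared gradient error is finite as long as the feedforward weights stay bounded. Yet in a linear autoencoder the rule turns saddles of the loss into attractors, and we determine exactly which ones. With $k$ hidden units, a set of principal components attracts an open set of initial weights if and only if it has between $k/2$ and $k$ members, and every discarded component is preceded by a number of retained ones with the parity of $k$. Two hidden units can thus converge to the single direction of least variance. Noise in the targets removes all the spurious attractors. For any positive noise level and feedback rate, the mean dynamics converge to a global minimum from almost every initialization.

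## 1 Introduction

Models of credit assignment in the brain are often judged by how well their error signals approximate the gradient. The expectation is that a rule whose signals become exact will find the solutions that backpropagation finds.

Bottlenecks are a good test of this. In a linear autoencoder, gradient flow finds the principal subspace from almost every initialization (Baldi & Hornik, 1989; Bah et al., 2022). Feedback alignment, which uses fixed random feedback (Lillicrap et al., 2016), has stationary points that can be far from optimal (Garg & Vempala, 2022). Lansdell, Prakash and Kording (2020) instead learn the feedback, by regressing perturbation estimates of the gradient on the error in the layer above. Their method trains an MNIST autoencoder with a two-unit bottleneck, where feedback alignment fails.

Their consistency theorems hold the feedforward weights fixed and assume that the error covariance has full rank. But an autoencoder loses that rank by learning. Once it reconstructs a direction correctly it makes no error there, and the corresponding feedback weights stop being trained.

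Here we ask what those untrained weights do. We show that they determine which critical points attract, and we classify the attractors for every width, every simple spectrum and every feedback rate. We then give two conditions that exclude the spurious ones. No separation of timescales is assumed.

## 2 Learning feedback and feedforward weights together

### 2.1 Basic setup

Consider a network $h^i=\sigma(W^ih^{i-1})$, $1\le i\le N$, with input $h^0=x$, output $\hat y=W^{N+1}h^N$ and expected loss $\mathcal L=\mathbb E L(y,\hat y)$. Starting from $e^{N+1}=\tilde e^{N+1}=\partial L/\partial\hat y$, define the true and synthetic gradients by

$$
\lambda^i=(W^{i+1})^\top e^{i+1},\qquad \tilde\lambda^i=(B^{i+1})^\top\tilde e^{i+1}.
$$

The errors $e^i$ and $\tilde e^i$ are their element-wise products with $\sigma'(W^ih^{i-1})$.

Node perturbation adds noise $c_h\xi^i$ to $h^i$, where $\xi^i$ is standard Gaussian. From the perturbed loss $\tilde L$ it forms $\hat\lambda^i=(\tilde L-L)\xi^i/c_h$. The updates of Lansdell et al. are

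$$
\Delta W^i=-\eta\,\tilde e^i(h^{i-1})^\top,\qquad
\Delta B^{i+1}=\gamma\eta\,\tilde e^{i+1}(\hat\lambda^i-\tilde\lambda^i)^\top, \tag{1}
$$

where $\gamma>0$ is the relative learning rate of the feedback. Their mean dynamics for small $c_h$ are

$$
\dot W^i=-\mathbb E[\tilde e^i(h^{i-1})^\top],\qquad
\dot B^{i+1}=\gamma\,\mathbb E[\tilde e^{i+1}(\lambda^i-\tilde\lambda^i)^\top]. \tag{2}
$$

### 2.2 The linear autoencoder

Let $U=W^1\in\mathbb R^{k\times d}$ be an encoder and $V=W^2$ a decoder, with $1\le k<d$, identity activation and $L=\frac12\|\hat y-y\|^2$. Choose coordinates in which

$$
\Sigma=\mathbb E[xx^\top]=\operatorname{diag}(\mu_1,\dots,\mu_d),
$$

and assume $\mu_1>\dots>\mu_d>0$. The target $y$ is $x$ plus independent centered noise of covariance $\nu I$. The usual autoencoder has $\nu=0$.

In this network $\hat\lambda=\xi\xi^\top V^\top e+\frac{c_h}2\|V\xi\|^2\xi$, which is unbiased for every $c_h$. With $R=VU-I$ and $C=R\Sigma R^\top+\nu I$, the mean of (1) is therefore exactly

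$$
\dot U=-B^\top R\Sigma,\qquad \dot V=-R\Sigma U^\top,\qquad \dot B=\gamma C(V-B). \tag{3}
$$

Every equilibrium is a critical point of $\mathcal L$ at which the synthetic gradient is exact (Lemma 2). There $VU=P_S$, the projection onto a set $S\subset\{1,\dots,d\}$ of retained components. The global minimum is $S=\{1,\dots,k\}$. We call $S$ *attracting* if the initial weights from which (3) converges to an equilibrium with $VU=P_S$ have positive Lebesgue measure.

## 3 Theoretical results

Precise statements and proofs are in Appendix A. The first result says that the feedback may learn arbitrarily slowly.

**Theorem 1. (Informal)** *In a linear, relu or leaky relu network of any depth, while the feedforward weights stay bounded,*

$$
\int\sum_i\mathbb E\|\lambda^i-\tilde\lambda^i\|^2\,dt=O(1/\gamma),\qquad
\int\|\nabla\mathcal L\|^2\,dt=O(1+1/\gamma).
$$

The proof uses a quantity that feedback alignment conserves. When the feedback is learned, this quantity decreases in the top layer at a rate exactly proportional to the squared gradient error.

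So bounded trajectories approach stationarity at the usual $O(1/T)$ time-averaged rate. The main result describes where they can stop.

**Theorem 2. (Informal)** *Let $\nu=0$. For every $\gamma>0$, a set $S$ is attracting if and only if*

$$
k/2\le|S|\le k\qquad\text{and}\qquad
\#\{i\in S:i<j\}\equiv k\pmod 2\ \text{ for all }j\notin S. \tag{4}
$$

For $|S|=k$, this is the one-sided form of Gale's (1963) evenness condition for the facets of a cyclic polytope. It admits $\binom{d-\lceil k/2\rceil}{\lfloor k/2\rfloor}$ sets, where backpropagation admits one. The result carries over to the sampled algorithm.

**Corollary 1. (Informal)** *For each $S$ satisfying (4), and any $c_h>0$, the updates (1) with small square-summable steps converge to $VU=P_S$ from an open set of initial weights, with probability as close to one as desired.*

The spurious attractors can be excluded in two ways.

**Theorem 3. (Informal)** *Among initial weights with $\|U\|_{\rm op}^2+\|V-B\|_{\rm op}^2\le2\gamma$, those that converge to a non-optimal equilibrium have measure zero.*

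**Theorem 4. (Informal)** *For every $\nu>0$ and $\gamma>0$, every trajectory of (3) converges, with $B-V\to0$. From almost every initialization the limit is a global minimum.*

Theorem 4 assumes no bound on the weights.

## 4 Applications

### 4.1 Bottlenecks with one or two units

For $k=1$, condition (4) leaves only $S=\{1\}$. For $k=2$, the width used by Lansdell et al., it leaves

$$
\{1,2\},\ \{2,3\},\ \dots,\ \{d-1,d\},\ \{d\}.
$$

For example, take $\Sigma=\operatorname{diag}(3,2,1)$, $\gamma=1$ and

$$
U=V^\top=\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix},\qquad
B^\top=\begin{pmatrix}0&-11&15\\0&-15&12\end{pmatrix}.
$$

This equilibrium discards the leading component. By (6) below, perturbations towards that component are governed by the polynomial

$$
9z^6+36z^5+902z^4+888z^3+194z^2+18z+2,
$$

which passes the Routh–Hurwitz test. The other modes transverse to the equilibria decay by Lemma 2. The antisymmetric part of the feedback turns escape from the saddle into a damped rotation around it.

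The attractor $\{d\}$ is worse than every equilibrium of feedback alignment with a rank-two $B$. At such an equilibrium $B^\top VU=B^\top$, so $U$ has rank two, and $\dot V=0$ makes $V$ its optimal decoder. The explained variance is then $\operatorname{tr}(\Pi\Sigma)\ge\mu_{d-1}+\mu_d$, where $\Pi$ projects onto the row space of $U\Sigma^{1/2}$. The attractor explains only $\mu_d$.

### 4.2 Which noise helps?

The perturbations do not remove the attractors, since $c_h$ does not appear in (3). They enter the response $\hat\lambda$ of the regression, whereas the missing rank is in its regressor $e$. Target noise enters the regressor. It changes the loss only by a constant and leaves gradient flow unchanged, but it keeps every feedback weight in training. Computing $e$ from independently noisy output units has the same effect.

## 5 Discussion

Learned feedback can be exact at every equilibrium and still have attractors that gradient flow lacks. A vanishing gradient error therefore does not show that a rule solves the same problems as backpropagation.

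Earlier guarantees for joint learning require the feedback to keep up. Czarnecki et al. (2017) assume a tracking condition, or choose learning rates anew at each step in linear models. Casnici et al. (2026) prove tracking for a different rule, assuming bounded weights and an infinite separation of timescales. Theorem 1 holds at every rate. Its starting point is the conservation law for fixed feedback, due to Lillicrap et al. (2016) for linear networks and Robertson & Koyejo (2024) for relu networks.

Garg & Vempala (2022) found a monotone alignment matrix for a variant of feedback alignment, and used it to limit increases of their loss. The proof of Theorem 4 uses that idea. The closest global result we know for a local rule is that of Lipshutz & Lipshutz (2026), which concerns a Hebbian/anti-Hebbian network at one ratio of learning rates. Non-gradient rules are also known to destabilize minima (Kunin et al., 2020; Ninou et al., 2025). Theorem 2 concerns the stabilization of saddles, by a mechanism related to gyroscopic stabilization in mechanics (Merkin, 1997).

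The results have limits. For $\nu=0$ we classify the attractors but do not prove that every trajectory converges. We do not estimate the size of the spurious basins, and Theorem 3 shows that small initial weights avoid them. With a constant step size, sampling noise may move the weights along the equilibria and eventually out of a basin. Such drift is known for SGD on autoencoders (Pashakhanloo & Zavatone-Veth, 2026). The attractors of non-linear autoencoders remain to be classified.

## A Proofs

Norms and inner products are Frobenius. A scalar added to a matrix means a multiple of the identity. A matrix or polynomial is *stable* if all its eigenvalues or roots have negative real part, and a matrix is *positive stable* if its negative is stable. We use the following assumptions.

- **A1:** $\sigma(z)=\max(z,\kappa z)$ with $0\le\kappa\le1$, and $\sigma'(0)$ is a fixed value in $[\kappa,1]$. The training set is finite, and $L\ge0$ is $C^1$ in $\hat y$.
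- **A2:** The network and data are those of Section 2.2.
- **A3:** Inputs and perturbations are drawn independently at each step, and $\mathbb E\|x\|^4<\infty$.

### A.1 The total gradient error

**Theorem 1.** *Assume A1. Let an absolutely continuous path satisfy (2) almost everywhere on $[0,T]$, with all $\|W^i(t)\|\le\bar w$. Then*

$$
\int_0^T\sum_{i=1}^N\mathbb E\|\lambda^i-\tilde\lambda^i\|^2\le\frac c\gamma,\qquad
\int_0^T\|\nabla\mathcal L\|^2\le2\mathcal L(0)+\frac c\gamma.
$$

*Here $\nabla\mathcal L$ is the backpropagated gradient, and $c$ depends only on $\bar w$, $N$, the inputs and $B(0)$.*

*Proof.* Put $\epsilon^i=\lambda^i-\tilde\lambda^i$, $D^{i+1}=W^{i+1}-B^{i+1}$ and

$$
q^i=\|W^i\|^2+\|D^{i+1}\|^2-\|W^{i+1}\|^2\ge-\bar w^2.
$$

Since $z\sigma'(z)=\sigma(z)$, we have $\langle W^i,\dot W^i\rangle=-\mathbb E\langle\tilde\lambda^i,h^i\rangle=\langle B^{i+1},\dot W^{i+1}\rangle$. The feedforward updates thus cancel in $\dot q^i$, leaving

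$$
\dot q^i=-2\langle D^{i+1},\dot B^{i+1}\rangle=-2\gamma\,\mathbb E\langle(D^{i+1})^\top\tilde e^{i+1},\epsilon^i\rangle.
$$

Now $(D^{i+1})^\top\tilde e^{i+1}=\epsilon^i-(W^{i+1})^\top(e^{i+1}-\tilde e^{i+1})$. The last term has norm at most $\bar w\|\epsilon^{i+1}\|$, where $\epsilon^{N+1}=0$. Hence $\dot q^i\le-\gamma\mathbb E\|\epsilon^i\|^2+\gamma\bar w^2\mathbb E\|\epsilon^{i+1}\|^2$, and

$$
\int_0^T\mathbb E\|\epsilon^i\|^2\le\frac{q^i(0)+\bar w^2}{\gamma}+\bar w^2\int_0^T\mathbb E\|\epsilon^{i+1}\|^2.
$$

Induction down from $i=N$ gives the first bound.

The chain rule holds almost everywhere, because an absolutely continuous preactivation has derivative zero almost everywhere on its zero set. So

$$
\dot{\mathcal L}=\langle\nabla\mathcal L,\dot W\rangle\le-\tfrac12\|\nabla\mathcal L\|^2+\tfrac12\|\nabla\mathcal L+\dot W\|^2.
$$

The $i$th block of $\nabla\mathcal L+\dot W$ is $\mathbb E[(e^i-\tilde e^i)(h^{i-1})^\top]$, and the activations are bounded. Integration gives the second bound. ∎

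For (3) there is a matrix version of this identity. Set $D=V-B$ and

$$
Q=UU^\top+D^\top D-V^\top V=UU^\top+B^\top B-B^\top V-V^\top B.
$$

From $\dot UU^\top=B^\top\dot V$ we get

$$
Q(t)=Q(0)-H(t),\qquad H(t)=2\gamma\int_0^tD^\top CD\succeq0. \tag{5}
$$

### A.2 Equilibria and their stability

The equilibria are not isolated. The next lemma collects standard arguments for this situation.

**Lemma 1.** *Let $\dot w=f(w)=\Phi(w)\rho(w)$, with $\Phi$ a smooth matrix function and $\rho$ a smooth vector function. Put $\mathcal M=\{\rho=0\}$ and $J=\rho'\Phi$, so that $\dot\rho=J\rho$.*

*(a) The initial conditions converging to points of $\mathcal M$ at which $J$ has an eigenvalue with positive real part form a null set.*

*(b) A bounded trajectory with $\int_0^\infty\|f\|^2<\infty$ converges if its limit points lie in $\mathcal M$ and $J$ is invertible at them.*

*(c) If $p\in\mathcal M$ and $J(p)$ is stable, every trajectory starting near $p$ converges exponentially to a point of $\mathcal M$.*

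*(d) For $p$ as in (c), let $w_{t+1}=w_t+\eta_tf_t$ with deterministic $\eta_t>0$ and $\sum\eta_t=\infty$. Suppose that $f_t$ has conditional mean $f(w_t)$, and bounded conditional second moment for $w_t$ near $p$. Then the probability that $w_t$ converges to a point of $\mathcal M$ tends to one as $\delta=\|w_0-p\|^2+\sum\eta_t^2\to0$.*

*Proof.* (a) We follow Panageas & Piliouras (2017). On $\mathcal M$, the matrices $f'=\Phi\rho'$ and $J$ have the same non-zero eigenvalues. Apply the center-stable manifold theorem (Shub, 1987, Theorem III.7) to the time-one map. Each point in question has a neighborhood such that all forward orbits remaining in it lie on a $C^1$ disc of positive codimension. Countably many such neighborhoods cover these points. The preimages of their discs under iterates of the time-one map are null.

(b) Where $J$ is invertible, put $\psi=w-\Phi J^{-1}\rho$. The terms linear in $\rho$ cancel in $\psi'f$, so $\psi'f=O(\|\rho\|^2)$ locally. Also $\rho=J^{-1}\rho'f=O(\|f\|)$. Thus $\dot\psi$ is integrable at large times, and $w-\psi\to0$.

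(c) Choose $P\succ0$ with $J(p)^\top P+PJ(p)=-2I$, and put $\ell=\rho^\top P\rho$. On a small closed ball $\mathcal N$ about $p$, $J$ is invertible and $\ell'f\le-\|\rho\|^2$. So $\rho$ decays exponentially while $w\in\mathcal N$. Since $\dot w=O(\|\rho\|)$, a trajectory starting close enough to $p$ never leaves $\mathcal N$, and it converges exponentially.

(d) In the definitions of $\ell$ and $\psi$, multiply $\rho$ by a smooth cutoff that equals one near $\mathcal N$ and has compact support where $J$ is invertible. Both functions now have bounded first and second derivatives, and $\|w-\psi\|\le c\sqrt\ell$ everywhere. Let $\tau$ be the first exit time from $\mathcal N$. For $t<\tau$, Taylor's theorem gives

$$
\mathbb E_t\ell_{t+1}\le\ell_t-\eta_t\|\rho_t\|^2+c\eta_t^2,
$$

$$
\|\mathbb E_t\psi_{t+1}-\psi_t\|\le c(\eta_t\|\rho_t\|^2+\eta_t^2),\qquad
\mathbb E_t\|\psi_{t+1}-\psi_t\|^2\le c\eta_t^2.
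$$

By the first line, $\ell_{t\wedge\tau}+c\sum_{s\ge t}\eta_s^2$ is a non-negative supermartingale starting at $O(\delta)$, and $\mathbb E\sum_{t<\tau}\eta_t\|\rho_t\|^2=O(\delta)$. By the second, $\psi_{t\wedge\tau}-\psi_0$ is a martingale of variance $O(\delta)$ plus a series whose absolute sum has mean $O(\delta)$.

Both stopped processes therefore converge almost surely. The maximal inequalities give $\sup_t\|w_{t\wedge\tau}-p\|\to0$ in probability as $\delta\to0$, so $\mathbb P(\tau=\infty)\to1$. On that event $\sum\eta_t=\infty$ forces $\ell_t\to0$, and $w_t$ converges with $\psi_t$. ∎

Fix $S$ with $r=|S|\le k$, and let $\Lambda_S=\operatorname{diag}(\mu_i)_{i\in S}$. Split the columns of $U$ and the rows of $V,B,D$ between $S$ and its complement, denoted by a subscript $\mathrm c$. With $F=V_SU_S-I$,

$$
R=\begin{pmatrix}F&V_SU_{\rm c}\\V_{\rm c}U_S&V_{\rm c}U_{\rm c}-I\end{pmatrix}.
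$$

Let $\rho=(F,U_{\rm c},V_{\rm c},B_{\rm c})$, with $D_S$ appended if $\nu>0$, and let $\mathcal M_S=\{\rho=0\}$. Every term of (3) contains a factor from $\rho$, so Lemma 1 applies. For $\nu=0$, the block $B_S$ is unconstrained on $\mathcal M_S$.

**Lemma 2.** *Assume A2. The equilibria of (3) are the points of the sets $\mathcal M_S$, and at each of them $\nabla\mathcal L=0$ and $\tilde\lambda=\lambda$. The eigenvalues of $J$ there are of three kinds.*

1. *The eigenvalues of $F\mapsto-V_SB_S^\top F\Lambda_S-F\Lambda_SU_S^\top U_S$. This map is stable if the eigenvalues of $V_SB_S^\top$ have non-negative real part.*
2. *The value $-\gamma\nu$, if $\nu>0$ and $r>0$.*
3. *For $j\notin S$, the numbers $\mu_jz$, where $z$ is a root of*

$$
\chi_j(z)=\det\big[(z^2+z(M+\beta)+\beta G)(z+A/\mu_j)-\beta\big]. \tag{6}
$$

*Here $M=B^\top V$, $G=V^\top V$, $A=U\Sigma U^\top$ and $\beta=\gamma(1+\nu/\mu_j)$. The polynomial $\chi_j$ is monic of degree $3k$, and*

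$$
\chi_j(0)=\beta^k(-1)^{k-r}\prod_{i\in S}(\mu_i/\mu_j-1)\ne0. \tag{7}
$$

*Proof.* At an equilibrium $D^\top CD=0$, so $R^\top D=0$ and $\nu D=0$. This gives $\tilde\lambda=\lambda$. The other two equations give $V^\top R=B^\top R=0$ and $R\Sigma U^\top=0$, so $\nabla\mathcal L=0$. The product $P=VU$ satisfies $P^\top P=P^\top$ and $P\Sigma P^\top=\Sigma P^\top$. It is therefore an orthogonal projection commuting with $\Sigma$, and equals some $P_S$. Substituting back gives $\rho=0$.

Let $u$ be column $j\notin S$ of $U$, and let $v^\top,b^\top$ be row $j$ of $V,B$. To first order in $\rho$, the block $F$ evolves by the map in item 1. If $\nu>0$, then $\dot D_S=-F\Lambda_SU_S^\top-\gamma\nu D_S$. The remaining variables decouple by $j$:

$$
\dot u=\mu_j(b-Mu),\qquad \dot v=\mu_ju-Av,\qquad
\dot b=\mu_j\beta\,[v-b-(G-M)u].
$$

The last equation uses $C_{jj}=\mu_j+\nu$ and $C_{Sj}=-\mu_jV_Su$ to first order, and $G=M$ when $\nu>0$. An eigenvector with eigenvalue $\mu_jz$ has $u=(z+A/\mu_j)v$ and $b=(z+M)u$. The third equation then says that the matrix in (6) annihilates $v$.

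Since $V_SU_S=I$, the matrix $GA=V_S^\top\Lambda_SU_S^\top$ has eigenvalues $\mu_i$, $i\in S$, and $k-r$ zeros. This gives (7).

For item 1, triangularize $V_SB_S^\top$ over $\mathbb C$. The eigenvalues of the map are then those of $-\Lambda_S(h+U_S^\top U_S)$, with $h$ ranging over the eigenvalues of $V_SB_S^\top$. This matrix is similar to $-\Lambda_S^{1/2}(h+U_S^\top U_S)\Lambda_S^{1/2}$. For $\operatorname{Re}h\ge0$ its Hermitian part is negative definite, because $U_S$ is injective. ∎

### A.3 Classification of the attractors

**Theorem 2.** *Assume A2, $\nu=0$ and $\gamma>0$. If $S$ satisfies (4), a non-empty open set of initial conditions converges exponentially to points of $\mathcal M_S$. Otherwise the initial conditions converging to points of $\mathcal M_S$ form a null set.*

*Proof.* **Necessity.** If the parity condition fails at $j$, then $\chi_j(0)<0$ by (7), so $\chi_j$ has a positive root. If $2r<k$, there is a vector $v\ne0$ with $V_Sv=U_S^\top v=0$, and hence $Mv=Gv=Av=0$. The matrix in (6) multiplies $v$ by $z^3+\gamma z^2-\gamma$, which has a positive root. In both cases Lemma 1(a) applies to all of $\mathcal M_S$.

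**Reduction to blocks.** Suppose (4) holds. By Lemma 1(c), it suffices to find one point of $\mathcal M_S$ where $J$ is stable.

Consider the maximal runs of consecutive indices in $S$. A run between two discarded indices has even length. The initial and final runs, possibly empty, have the parities of $k$ and $k-r$. Put $\varepsilon_1=k\bmod2$ and $\varepsilon_2=(k-r)\bmod2$. Then $S$ splits into these groups:

- $\{1\}$, if $\varepsilon_1=1$;
- $\{d\}$, if $\varepsilon_2=1$;
- $(r-\varepsilon_1-\varepsilon_2)/2$ adjacent pairs.

Give one hidden unit to the group $\{1\}$ and two to the group $\{d\}$. Give four units to each of $(k-r-\varepsilon_2)/2$ pairs, and two to each remaining pair. There are enough pairs because $k+\varepsilon_1\le2r$, and exactly $k$ units are used.

Take $U_S,V_S,B_S$ block diagonal, so that each $\chi_j$ factors over the groups. For a group of size $m\in\{1,2\}$, write $\Lambda$ for its diagonal matrix of variances and $U_0,V_0,B_0$ for its blocks. We need $V_0U_0=I$, no eigenvalue of $V_0B_0^\top$ with negative real part, and a stable factor of $\chi_j$ for each discarded variance $\mu=\mu_j$.

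For a singleton let $K=1$. For a pair $\{i,i+1\}$ let

$$
K=\begin{pmatrix}\mu_i-s&\omega\\-\omega&s-\mu_{i+1}\end{pmatrix},
$$

where $s$ is chosen below and $\omega$ is large enough that $\det K>0$. No discarded variance lies between $\mu_{i+1}$ and $\mu_i$, so $\det(\Lambda-\mu)>0$. Also,

$$
\operatorname{tr}K>0,\qquad
\operatorname{tr}\Lambda^{-1}K=s(\mu_{i+1}^{-1}-\mu_i^{-1}),\qquad
\operatorname{tr}K^{-1}(\Lambda-\mu)=\frac{(\mu_i-\mu_{i+1})(s-\mu)}{\det K}. \tag{8}
$$

A real $2\times2$ matrix with positive trace and determinant is positive stable. Below we write $q=z(z+\gamma)$. We locate roots by Hurwitz's theorem: the zeros of a non-zero locally uniform limit of polynomials are limits of their zeros, with multiplicity.

**Groups with $m$ units.** For a pair choose $s>\mu_1$. By (8), $K$ and $K^{-1}(\Lambda-\mu)$ are positive stable. The same holds for the group $\{1\}$. Set

$$
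U_0=\Lambda^{-1/2},\qquad V_0=\Lambda^{1/2},\qquad B_0^\top=cK\Lambda^{-1/2}.
$$

Then $V_0B_0^\top$ is similar to $cK$. The factor of $\chi_j$ is the determinant of

$$
T(z)=(q+czK+\gamma\Lambda)(z+1/\mu)-\gamma.
$$

As $c\to\infty$,

$$
\frac{T(c\zeta)}{c^3}\to\zeta^2(\zeta+K),\qquad
\frac{T(z)}c\to z(z+1/\mu)K,\qquad
\mu T(\zeta/c)\to\zeta K+\gamma(\Lambda-\mu).
$$

Each limit has $m$ non-zero determinant roots, all in the open left half-plane. They give roots of $\det T$ of orders $c$, $1$ and $1/c$, which account for all $3m$ roots. So $\det T$ is stable for large $c$.

**Groups with $2m$ units.** For a pair choose $0<s<\mu_d$. By (8), $\Lambda^{-1}K$ and $K^{-1}(\mu-\Lambda)$ are positive stable. The same holds for the group $\{d\}$. Fix $c$ large enough that

$$
\Xi=c\Lambda^{-1}K/\mu-\gamma\qquad\text{and}\qquad(cK-\gamma\mu\Lambda)^{-1}(\mu-\Lambda)
$$

are positive stable. Next fix $\alpha$ large enough that $q(z+\alpha^2/\mu)+n$ is stable for each eigenvalue $n$ of $\Xi$. This is possible because its roots are asymptotic to $-\alpha^2/\mu$, $-\gamma$ and $-n\mu/(\gamma\alpha^2)$. For $g>0$, set

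$$
U_0=\begin{pmatrix}g^{-1/2}\Lambda^{-1/2}\\ \alpha\Lambda^{-1/2}\end{pmatrix},\qquad
V_0=\begin{pmatrix}g^{1/2}\Lambda^{1/2}&0\end{pmatrix},\qquad
B_0^\top=\begin{pmatrix}0\\-cg\alpha^{-1}K\Lambda^{-1/2}\end{pmatrix}.
$$

Then $V_0U_0=I$ and $V_0B_0^\top=0$. On this block $G=\operatorname{diag}(g\Lambda,0)$, and the only non-zero block of $M$ is $M_{21}=-cg^{3/2}K/\alpha$. The blocks of $A/\mu$ are the scalars

$$
a_{11}=1/(g\mu),\qquad a_{12}=a_{21}=\alpha/(g^{1/2}\mu),\qquad a_{22}=\alpha^2/\mu.
$$

Put $p=z(z+a_{11}+a_{22})$, so that $\det(z+A/\mu)=p^m$. Factoring $z+A/\mu$ out of (6) leaves

$$
\begin{pmatrix}q+\gamma g\Lambda-\gamma(z+a_{22})/p&\gamma a_{12}/p\\
zM_{21}+\gamma a_{12}/p&q-\gamma(z+a_{11})/p\end{pmatrix}.
$$

The right-hand blocks are scalar and $(z+a_{11})(z+a_{22})-a_{12}^2=p$. So the factor of $\chi_j$ is the determinant of the $m\times m$ matrix

$$
T(z)=(q+\gamma g\Lambda)(qp-\gamma z-\gamma a_{11})-\gamma q(z+a_{22})+\gamma^2+\gamma cgzK/\mu. \tag{9}
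$$

As $g\to\infty$,

$$
\frac\mu\gamma T(\zeta/g)\to\zeta(cK-\gamma\mu\Lambda)+\gamma(\mu-\Lambda),\qquad
\frac{T(z)}{\gamma g}\to z\Lambda\big[q(z+\alpha^2/\mu)+\Xi\big].
$$

These limits give $m$ roots of order $1/g$ and $3m$ roots of order one, all in the open left half-plane.

For the rest, note that $\det(q+\gamma g\Lambda)$ has $2m$ zeros with real part $-\gamma/2$. Their sizes and mutual distances are of order $g^{1/2}$. On a circle of radius $\gamma/4$ about one of them, the first product in (9) has an inverse of norm $O(g^{-5/2})$, while the other terms are $O(g^{3/2})$. Thus $\det T$ equals the determinant of that product times $1+O(1/g)$. By Rouché's theorem each circle encloses one root. This accounts for all $6m$ roots, so $\det T$ is stable for large $g$.

There are finitely many discarded variances, so the parameters of each group can be chosen for all of them at once. By Lemma 2, $J$ is stable at the assembled point. ∎

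**Corollary 1.** *Assume A2–3, $\nu=0$ and $\gamma,c_h>0$, and let $S$ satisfy (4). For every $\varepsilon>0$ there are a non-empty open set $\mathcal O$ and $\delta>0$ with the following property. If the weights start in $\mathcal O$, and the deterministic steps $\eta_t>0$ satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\delta$, then (1) converges to a point of $\mathcal M_S$ with probability at least $1-\varepsilon$.*

*Proof.* The update direction has mean (3). It is polynomial in the weights and $\xi$, and at most quadratic in $x$, so its second moment is locally bounded. Apply Lemma 1(d) at the point just constructed. ∎

### A.4 Excluding the spurious attractors

The next lemma adapts the Kelvin–Tait–Chetaev argument that gyroscopic forces cannot stabilize a damped saddle (Merkin, 1997).

**Lemma 3.** *Let $S\ne\{1,\dots,k\}$. At a point of $\mathcal M_S$ with $M+M^\top\succeq-2\gamma I$, the matrix $J$ has an eigenvalue with positive real part.*

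*Proof.* Let $j$ be the first discarded index. Write $M=M_s+M_a$ for the symmetric and antisymmetric parts. In (6), replace $M$ by $M_s+\theta M_a$, $0\le\theta\le1$, keeping $A$ and $G$ fixed. Zero is never a root, by (7). The other roots with $\operatorname{Re}z\ge0$ are the points where

$$
Z(z)=z^2+z(M_s+\theta M_a+\beta)+\beta G-\beta(z+A/\mu_j)^{-1}
$$

is singular. For real $\omega\ne0$ and complex $u\ne0$,

$$
\omega^{-1}\operatorname{Im}u^*Z(\mathrm i\omega)u=u^*\big[M_s+\beta+\beta(\omega^2+A^2/\mu_j^2)^{-1}\big]u>0,
$$

since $\beta\ge\gamma$. No root crosses the imaginary axis as $\theta$ varies, so we may take $\theta=0$.

Then $Z(z)$ is real symmetric for $z>0$, and positive definite for large $z$. For small $z>0$ it has a negative eigenvalue. If $r<k$, this is because $A$ is singular. If $r=k$, it is because $Z(0)=\beta V_S^\top(I-\mu_j\Lambda_S^{-1})V_S$ and some retained variance is below $\mu_j$. So $Z$ is singular at some $z>0$. ∎

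**Theorem 3.** *Assume A2 and $\gamma>0$. The initial conditions with $Q(0)\preceq2\gamma I$ that converge to a non-optimal equilibrium form a null set.*

*Proof.* By (5), the limit satisfies $M+M^\top=UU^\top+B^\top B-Q\succeq-2\gamma I$. Apply Lemmas 3 and 1(a). ∎

The informal statement follows from $Q\preceq UU^\top+D^\top D$.

**Theorem 4.** *Assume A2 and $\nu,\gamma>0$. Every solution of (3) exists for all $t\ge0$ and converges to an equilibrium with $B=V$. Outside a null set of initial conditions, the limit has $VU=P_{\{1,\dots,k\}}$.*

*Proof.* Constants $c,c'>0$ may depend on the parameters and initial weights, but not on time. Put

$$
a=\operatorname{tr}D^\top CD=\|D^\top R\Sigma^{1/2}\|^2+\nu\|D\|^2,\qquad \Delta=D^\top R\Sigma.
$$

Then $\Delta\Delta^\top\preceq\mu_1D^\top CD$. Steps 1–3 take place on the maximal interval of existence.

*Step 1: $U$ is bounded.* With $A=U\Sigma U^\top$, the definition of $Q$ gives

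$$
\tfrac{d}{dt}\|U\|^2=-\operatorname{tr}[(UU^\top+B^\top B-Q)A]+2\langle BU,\Sigma\rangle.
$$

Since $\mu_dUU^\top\preceq A\preceq\mu_1UU^\top$ and $Q\preceq Q(0)$, the right side is at most $c-c'(\|U\|^4+\|BU\|^2)$. So $U$ is bounded, and the integrals of $\|BU\|^2$ over intervals of length at most one are uniformly bounded.

*Step 2: $D$ is bounded.* We have

$$
\tfrac12\tfrac{d}{dt}\|D\|^2=\langle D,\dot V\rangle-\gamma a. \tag{10}
$$

By Step 1, $|\langle D,\dot V\rangle|=|\langle D^\top R\Sigma^{1/2},U\Sigma^{1/2}\rangle|\le c\sqrt a$. So (10) is at most $c-\gamma a/2$. As $a\ge\nu\|D\|^2$, this bounds $D$, and also the integrals of $a$ over the same intervals.

*Step 3: $R$ is bounded.* Since $\nabla_U\mathcal L=\Delta-\dot U$,

$$
\dot{\mathcal L}=-\|\dot U\|^2-\|\dot V\|^2+\langle\Delta,\dot U\rangle\le\mu_1a/4. \tag{11}
$$

Because $R=BU+DU-I$, Steps 1 and 2 show that every unit interval contains a time with $\mathcal L\le c$. By (11) and Step 2, $\mathcal L$ rises by at most a constant in unit time. Hence $R$ is bounded. It follows that $\dot V$ is bounded, so the solution is global. It also follows that $C$ is bounded, so $\|\dot B\|^2\le ca$.

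*Step 4: $a$ is integrable.* Let $n=1+\int_0^Ta$. Integrating the equality in (11) gives $\int_0^T\|\dot U\|^2\le cn$. Differentiating (3) and using $B^\top\dot V=\dot UU^\top$,

$$
\ddot U=-\dot B^\top R\Sigma-\dot UU^\top U\Sigma-B^\top V\dot U\Sigma.
$$

By (5), $B^\top V+V^\top B\succeq H-Q(0)$. Therefore

$$
\tfrac{d}{dt}\|\dot U\|^2\le c(a+\|\dot U\|^2)-\mu_d\operatorname{tr}(\dot U^\top H\dot U),
$$

and so $\int_0^T\operatorname{tr}[\dot U^\top(I+H)\dot U]\le cn$.

We pair this with the log-determinant bound familiar from least squares (Lai & Wei, 1982). Since $\Delta\Delta^\top\preceq\mu_1\dot H/(2\gamma)$,

$$
\int_0^T\operatorname{tr}[\Delta^\top(I+H)^{-1}\Delta]\le\frac{\mu_1}{2\gamma}\log\det(I+H(T))\le c\log(1+2\gamma n).
$$

Cauchy–Schwarz in (11) now gives

$$
\int_0^T\|\dot V\|^2\le\mathcal L(0)+c\sqrt{n\log(1+2\gamma n)}.
$$

On the other hand, integrating (10) with $\langle D,\dot V\rangle\le\sqrt{a/\nu}\,\|\dot V\|$ gives $n\le c(1+\int_0^T\|\dot V\|^2)$. Together these bound $n$ independently of $T$.

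*Step 5: convergence.* Now $H$ is bounded, so (5) bounds $V$, and hence $B$. The velocity $(\dot U,\dot V,\dot B)$ is square integrable and uniformly continuous, so it tends to zero. The limit points thus form a connected set of equilibria, which lies in a single $\mathcal M_S$.

On $\mathcal M_S$ we have $B=V$, so $V_SB_S^\top\succeq0$, and Lemma 2 shows that $J$ is invertible. Lemma 1(b) gives convergence. Finally $M=V^\top V\succeq0$ at every equilibrium, so Lemmas 3 and 1(a) exclude non-optimal limits outside a null set. ∎

### A.5 Discussion of assumptions

- **A1.** The cancellation in Theorem 1 uses $z\sigma'(z)=\sigma(z)$, so it does not cover sigmoid or tanh units. For relu units the vector field is discontinuous. The theorem applies to any solution and does not assert that one exists.
- **A2.** Distinct positive variances give finitely many critical projections and make (7) non-zero. They hold for almost every covariance matrix.
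- **A3.** This is used only in Corollary 1. Theorems 1–4 concern the mean dynamics.
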